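# CONFIDENCE BANDS FOR UNFOLDING SPHERE SIZE DISTRIBUTIONS WITHOUT INDEPENDENCE OR MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wicksell's corpuscle problem is considered for a stationary system of interacting spheres cut by one randomly oriented plane. The squared radii have a bounded density on $[0,1]$, and the system has a Papangelou conditional intensity. Under one integrability condition on the covariance of this intensity, the whole sample of profile radii is shown to stay within bounded relative entropy of an i.i.d. sample as the window grows, and its dependence is asymptotically carried by a coarse histogram. Consequently, every limit theorem of the i.i.d. theory that is unaffected by $n^{-1/2}$-perturbations of the profile density remains true, with the same constants. In particular, the asymptotic and the centred bootstrap confidence bands keep their nominal level under the usual smoothness and bandwidth conditions. For stationary hard-sphere Gibbs processes at arbitrary activity, with no condition on the decay of correlations, a multiplier bootstrap band is shown to be asymptotically exact for the smoothed size distribution of the spheres that were cut.

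**Keywords:** bootstrap, confidence bands, contiguity, hard spheres, Papangelou intensity, Wicksell's problem.

**Mathematics Subject Classification:** 60D05, 60G55, 62G15, 62G20.

## 1. INTRODUCTION

This article asks whether the statistical theory of Wicksell's problem applies to materials whose spheres interact.

In Wicksell's problem ([23]), an opaque medium containing spheres is cut with a plane, and the distribution of the sphere radii is recovered from the radii of the circular profiles. We work with squared radii. If the squared sphere radii have density $f$ on $[0,1]$, then the squared profile radii have density

$$g(z)=\frac1{2m}\int_z^1(x-z)^{-1/2}f(x)\,dx,\qquad m=\int_0^1x^{1/2}f(x)\,dx. \tag{1.1}$$

This equation concerns first moments only, and it holds for general stationary systems of spheres ([7, 17]).

The statistical theory assumes much more, namely that the observed squared radii $Z_1,\dots,Z_n$ are independent. This is the setting of the results on kernel and wavelet estimators ([1, 11]), on isotonic and efficient estimation ([9, 10]), and on bootstrap intervals ([20]). It is also the setting of the confidence bands of Wojdyła and Szkutnik [25] and of their smoothed bootstrap version due to Wojdyła [24], which build on [2, 3]. Independence holds for a Poisson system, in which spheres overlap freely. Mineral grains, graphite nodules and cells do not overlap, so their sizes and positions are dependent. Neither an extreme value quantile nor resampling of individual profiles takes this into account.

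The closest earlier work is that of Heinrich [12], who obtained limit laws for the unsmoothed unfolding estimator with i.i.d. sphere radii and Brillinger-mixing centres. Directly observed correlated marks were treated under $\beta$-mixing in [13]. For weakly dependent time series, Neumann [18] coupled kernel density estimators with their i.i.d. counterparts. We know of no confidence bands in Wicksell's problem with dependent spheres. Mixing conditions are also restrictive here: they fail for crystals and are not available for dense hard spheres.

We compare the law of the entire sample with the i.i.d. law. The system is assumed to be stationary, with bounded $f$, and to have a conditional intensity. The results are as follows.

- If the covariance of the conditional intensity has finite Newtonian energy (Assumption 2), then the relative entropy of the sample with respect to an i.i.d. sample is bounded, uniformly in the size of the window. Given a histogram with $J$ bins, it is $O(J^{-1/4})$ (Theorem 2.1). Covariance decay of order $|y|^{-2-\varepsilon}$ suffices, and crystals with random displacements and vacancies are included.
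- Under the same condition, all i.i.d. rates of convergence in probability remain valid. So does every i.i.d. limit law that is stable under $n^{-1/2}$-perturbations of $g$ (Theorem 2.4). We verify this stability for the confidence bands and for the isotonic estimator.
- For hard spheres at any activity, no decay condition is needed if the target is the smoothed size distribution of the spheres that were cut (Theorem 2.7).

Packings without a conditional intensity, such as rigid jammed packings, are not covered.

Conditional intensities have been used to avoid mixing conditions in [14], and to compare point processes through $L^1$ bounds in [8, 19]. In our setting an $L^1$ bound is typically of order $\sqrt n$. We use a quadratic entropy bound instead, which is a conditional relative of Wu's inequality [26]. We combine it with two classical smoothing effects: averaging over a random plane, as in the energy method for projections ([16]), and averaging along a parabola ([21]).

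Section 2 contains the model, the results and their proofs. Section 3 gives examples and shows that the decay exponent $2$ is critical for the entropy bound.

## 2. CONFIDENCE BANDS FOR DEPENDENT SPHERES

The bands are centred at the kernel estimator of [22, 24, 25],

$$\hat f_n(t)=\frac{-2\hat m}{\pi nh^{3/2}}\sum_{i=1}^nk_t(Z_i),\qquad k_t(z)=K\Big(\frac{t-z}h\Big),\qquad K(t)=\int_0^\infty y^{-1/2}K_0'(y+t)\,dy,$$

where $K_0$ is a kernel, $h$ is a bandwidth and $\hat m$ estimates $m$. We fix $0<a<b<1$ and write $\|\cdot\|$ for the sup-norm on $[a,b]$. The positive constants $c,C$ may change from line to line.

### 2.1. SAMPLING AND RESAMPLING

A sphere is a pair $(y,x)\in\mathbb R^3\times(0,1]$ consisting of a centre and a squared radius. Let $\Psi$ be a stationary point process of spheres with intensity $\kappa f(x)\,dy\,dx$, where $0<\kappa<\infty$ and $f$ is a bounded probability density, extended by zero outside $[0,1]$.

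Let $u$ be a uniformly distributed unit vector independent of $\Psi$. Let $W\subset u^\perp$ be the disc of radius $L\ge1$ centred at the origin. A sphere with centre $w+vu$, where $w\in u^\perp$, is recorded if $w\in W$ and $v^2<x$. List the $n$ recorded spheres in random order, with squared radii $X_i$ and heights $v_i=U_iX_i^{1/2}$. The data are

$$Z_i=X_i-v_i^2=X_i(1-U_i^2),\qquad i=1,\dots,n.$$

Since $\int_{-1}^1f(z+v^2)\,dv=2mg(z)$ for $z\in[0,1]$, the process $\sum_i\delta_{Z_i}$ has mean measure $Ng(z)\,dz$, where $N=2\pi m\kappa L^2$.

Let $P_L$ be the law of $(Z_1,\dots,Z_n)$. Divide $[0,1]$ into $J$ equal bins $B_1,\dots,B_J$. Let $P_L^J$ be the law obtained when each $Z_i$ is independently replaced by a draw from $g$ conditioned on the bin containing $Z_i$. Thus $P_L^1$ is the classical model: given $n$, the observations are i.i.d. with density $g$.

Relative entropy is denoted by $H(P|P')$. We use Pinsker's inequality and the elementary bound

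$$P(\Omega)\le\frac{H(P|P')+\log2}{\log(1/P'(\Omega))}. \tag{2.1}$$

### 2.2. ASSUMPTIONS

The first three assumptions concern the system of spheres.

**Assumption 1.** There is a measurable, translation covariant function $\lambda(y,x,\Psi)\ge0$ such that, for all measurable $\varphi\ge0$,

$$E\sum_{(y,x)\in\Psi}\varphi(y,x,\Psi-\delta_{(y,x)})=E\iint\varphi(y,x,\Psi)\lambda(y,x,\Psi)\,dy\,dx. \tag{2.2}$$

This is the Georgii–Nguyen–Zessin equation, and $\lambda$ is the Papangelou conditional intensity ([7]). Put $\zeta(y,x)=\lambda(y,x,\Psi)/(\kappa f(x))-1$, with $\zeta=0$ where $f(x)=0$. For almost every $x$, $\zeta(\cdot,x)$ is a centred stationary field.

**Assumption 2.** There is $\mathcal E<\infty$ such that, for almost every $x$, the field $\zeta(\cdot,x)$ has finite variance and its spectral measure $S_x$ satisfies

$$\int_{\mathbb R^3}|\xi|^{-2}S_x(d\xi)\le\mathcal E.$$

**Assumption 3.** There are a bounded probability density $q$ on $(0,1]$ and positive constants $\beta_0,\beta_1,r_0$ such that $\lambda(y,x,\Psi)\le\beta_1q(x)$ always, and $\lambda(y,x,\Psi)\ge\beta_0q(x)$ whenever no centre of $\Psi$ lies within distance $r_0$ of $y$.

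Assumptions 2 and 3 are alternatives, and no result requires both. The identity

$$\int\frac{S_x(d\xi)}{|\xi|^2+\varepsilon^2}=\int\frac{e^{-\varepsilon|y|}}{4\pi|y|}\,E[\zeta(0,x)\zeta(y,x)]\,dy \tag{2.3}$$

shows, as $\varepsilon\to0$, that Assumption 2 holds if the positive part of the covariance has a bounded integral against $|y|^{-1}$, uniformly in $x$.

The remaining assumptions concern the estimator.

**Assumption 4.** The kernel $K_0$ integrates to one, vanishes outside $[-1,1]$, and has a Lipschitz derivative on $\mathbb R$.

**Assumption 5.**

(a) For some integer $r\ge1$, $K_0$ is of order at least $r$, $f\in C^{r-1}[0,1]$, and $f^{(r)}$ exists and is bounded on $(0,1)$. The density $g$ is positive on $[a,b]$, and $g^{1/2}$ has a bounded derivative on $[0,1]$.

(b) The bandwidth $h=h_n$ satisfies $nh^{2r+2}\log(1/h)\to0$ and, for some $\delta>0$, $n^\delta h\to0$ and $nh^{2+\delta}\to\infty$.

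(c) For i.i.d. samples from $g$, the estimators $\tilde g_n$ and $\hat m$ satisfy $\|\tilde g_n-g\|=o_p(1/\log(1/h))$ and $\hat m-m=O_p(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.

Assumption 5 collects the conditions of the i.i.d. theory in [24, 25] and is used only in Corollary 2.5. The biweight kernel satisfies Assumption 4.

Under Assumption 4, $K$ vanishes on $[1,\infty)$, and integration by parts gives $|K(t)|\le C(1+|t|)^{-3/2}$ and $|K'(t)|\le C(1+|t|)^{-5/2}$. If $U$ is uniform on $(-1,1)$, then $x(1-U^2)$ has density $\{4x(x-z)\}^{-1/2}$ on $(0,x)$. Hence, for $t\in[a,b]$ and $h<a/2$,

$$\bar k_t(x):=Ek_t(x(1-U^2))=-\frac\pi2\Big(\frac hx\Big)^{1/2}K_0\Big(\frac{t-x}h\Big), \tag{2.4}$$

$$\omega_t(x):=E|k_t(x(1-U^2))|\le Ch\,(|x-t|+h)^{-1/2}. \tag{2.5}$$

The first formula uses $\int_0^s\{y(s-y)\}^{-1/2}dy=\pi$. The second uses $\omega_t(x)=0$ for $x<a/2$ and $\int|s-y|^{-1/2}(1+|y|)^{-3/2}dy\le C(1+|s|)^{-1/2}$.

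### 2.3. MAIN RESULTS

**Theorem 2.1.** *Under Assumptions 1 and 2, for all $L\ge1$ and all integers $J\ge1$,*

$$H(P_L|P_L^J)\le C\kappa\,\mathcal E\,J^{-1/4},$$

*where $C$ depends only on $\sup f$.*

The bound does not depend on $L$, although the number of observations is of order $L^2$. The proof needs two lemmas.

In the first, $\nu$ is a finite measure on a standard Borel space, $\tau$ is a measurable map into another such space, and $\Pi$ is conditional expectation given $\tau$ under $\nu$.

**Lemma 2.2.** *Let $\eta$ be a finite point process with law $P$. Let $\Lambda\ge0$ be a random function with $E\int\Lambda^2d\nu<\infty$ such that, for all measurable $\varphi\ge0$,*

$$E\sum_{z\in\eta}\varphi(z,\eta-\delta_z)=E\int\varphi(z,\eta)\Lambda(z)\,\nu(dz). \tag{2.6}$$

*Let $P^\tau$ be the law obtained by independently replacing each point $z$ by a draw from $\nu(\cdot\mid\tau=\tau(z))$. Then, for every positive random function $\Gamma$ that depends on $z$ only through $\tau(z)$,*

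$$H(P|P^\tau)\le E\int\frac{(\Lambda-\Gamma)^2}{\Gamma}\,d\nu.$$

*Proof.* Let $P_0$ be the law of the Poisson process with mean measure $\nu$, and let $E_0$ be its expectation.

First, $P\ll P_0$. Indeed, let $\Omega$ be a $P_0$-null set of $j$-point configurations, $j\ge1$. By (2.6),

$$jP(\Omega)=E\int1_\Omega(\eta+\delta_z)\Lambda(z)\,\nu(dz).$$

The configurations $\eta$ with $\nu\{z:\eta+\delta_z\in\Omega\}>0$ have $j-1$ points and form a $P_0$-null set. Induction on $j$ gives $P(\Omega)=0$.

Put $F=dP/dP_0$ and $\bar\Lambda(z)=E[\Lambda(z)\mid\eta]$. Comparing (2.6) with the Mecke formula ([15]) gives $F(\eta+\delta_z)=F(\eta)\bar\Lambda(z)$ almost everywhere with respect to $P_0\otimes\nu$.

List the points in random order. Under $P_0$ they are conditionally independent given their number and their $\tau$-values. The conditional expectation of $F$ given these variables is $dP^\tau/dP_0$. Subadditivity of entropy for product measures ([4, Chapter 4]) therefore gives

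$$H(P|P^\tau)\le E_0\sum_i\psi(F,\Pi_iF),\qquad\psi(s,t)=s\log(s/t)-s+t\ge0,$$

where $\Pi_i$ applies $\Pi$ to the $i$th point.

By the Mecke formula and homogeneity of $\psi$, the right side equals $E\int\psi(\bar\Lambda,\Pi\bar\Lambda)\,d\nu$. By joint convexity, this is at most $E\int\psi(\Lambda,\Pi\Lambda)\,d\nu$. Finally, $\Pi\Lambda$ minimizes $\int\psi(\Lambda,\Gamma)\,d\nu$ over functions $\Gamma$ of $\tau$, and $\psi(s,t)\le(s-t)^2/t$. □

**Lemma 2.3.** *Let $\chi$ be a measurable stationary field on $\mathbb R^3$, independent of $u$, with finite variance and with covariance having spectral measure $S$. Put $A(v)=(\pi L^2)^{-1}\int_W\chi(w+vu)\,dw$. With an absolute constant $C$,*

$$\operatorname{Var}A(v)\le\frac C{L^2}\int\frac{S(d\xi)}{|\xi|^2},\qquad E[A(v)-A(v')]^2\le\frac{C(v-v')^2}{L^2}\operatorname{Var}\chi(0).$$

*Proof.* Let $\theta\in[0,\pi/2]$ be the angle between $\xi\ne0$ and the line spanned by $u$. The average of $e^{i\xi\cdot w}$ over $W$ is the Bessel expression $\Phi_u(\xi)=2J_1(\rho)/\rho$, where $\rho=L|\xi|\sin\theta$. Since $|2J_1(\rho)/\rho|^2\le C(1+\rho)^{-3}$,

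$$E|\Phi_u(\xi)|^2\le C\int_0^{\pi/2}\frac{\sin\theta\,d\theta}{(1+L|\xi|\sin\theta)^3}\le\frac C{L^2|\xi|^2}.$$

The two quantities in the lemma are the $S$-integrals of $E|\Phi_u(\xi)|^2$ and $E|\Phi_u(\xi)(e^{i(v-v')\xi\cdot u}-1)|^2$. It remains to use $|e^{i(v-v')\xi\cdot u}-1|\le|v-v'||\xi|$. □

*Proof of Theorem 2.1.* Let $A(v,x)$ be the disc average of $\zeta(\cdot,x)$. By Lemma 2.3,

$$EA(v,x)^2\le\Delta:=C\mathcal E L^{-2},\qquad\text{and so}\qquad N\Delta\le C\kappa\mathcal E. \tag{2.7}$$

Define, for $z\in\mathbb R$,

$$R(z)=\frac1{2m}\int_{-1}^1f(z+v^2)A(v,z+v^2)\,dv.$$

Applying (2.2) conditionally on $u$ shows that $\eta=\sum_i\delta_{Z_i}$ satisfies (2.6) on $[0,1]$, with

$$\nu(dz)=Ng(z)\,dz,\qquad\Lambda=1+R/g.$$

We set $\Lambda=1$ where $g=0$. Elsewhere $\Lambda(z)-1$ is an average of values of $A$ with respect to a probability measure. Thus

$$E[\Lambda(z)-1]^2\le\Delta. \tag{2.8}$$

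The main step is to show that $R$ has half a derivative, although $A$ need have no regularity in $x$. Put $\tilde A(p,x)=f(x)A(p,x)1_{[-1,2]}(p)$ and

$$R_p(z)=\frac1{2m}\int_{-1}^1\tilde A(p+v,z+v^2)\,dv,\qquad(p,z)\in\mathbb R^2.$$

This is a convolution in the plane. By van der Corput's lemma ([21, Chapter VIII]), its Fourier multiplier satisfies

$$\Big|\frac1{2m}\int_{-1}^1e^{i(\xi_1v+\xi_2v^2)}dv\Big|\le C|\xi_2|^{-1/2}.$$

Here we used that $m$ is bounded below in terms of $\sup f$. Since $|e^{is\xi_2}-1|^2\le2|s\xi_2|$, Plancherel's theorem gives

$$\iint[R_p(z+s)-R_p(z)]^2dz\,dp\le C|s|\iint\tilde A^2.$$

For each $p\in[0,1]$, stationarity under translation by $pu$ shows that $R_p$ has the law of $R$. Taking expectations and using (2.7), we obtain

$$E\int[R(z+s)-R(z)]^2dz\le C\Delta|s|. \tag{2.9}$$

Let $\tau(z)$ be the bin containing $z$, and put $\varepsilon=J^{-1/2}$. Boundedness of $f$ and (1.1) give $|g(z)-g(z')|\le C|z-z'|^{1/2}$. On a bin where $\inf g<\varepsilon$ we therefore have $g\le C\varepsilon$. By (2.8), all such bins together contribute at most $C\Delta\varepsilon$ to $E\int(\Lambda-\Pi\Lambda)^2g$.

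On any other bin $B$, use the identity

$$g(z)[\Lambda(z)-\Lambda(z')]=R(z)-R(z')+[\Lambda(z')-1][g(z')-g(z)].$$

As $\Pi\Lambda$ is the best constant approximation to $\Lambda$ in $L^2(B,g)$,

$$
\begin{aligned}
\int_B(\Lambda-\Pi\Lambda)^2g&\le J\int_B\int_B[\Lambda(z)-\Lambda(z')]^2g(z)\,dz\,dz'\\
&\le\frac{CJ}\varepsilon\int_B\int_B\Big\{[R(z)-R(z')]^2+\frac{[\Lambda(z')-1]^2}J\Big\}dz\,dz'.
\end{aligned}
$$

By (2.8) and (2.9), the expected sum over these bins is at most $C\Delta/(\varepsilon J)$. Consequently,

$$E\int(\Lambda-\Pi\Lambda)^2d\nu\le CN\Delta J^{-1/2}. \tag{2.10}$$

Apply Lemma 2.2 with $\Gamma=\max(\Pi\Lambda,\gamma)$, where $\gamma=J^{-1/4}/2$. The cross term in the expansion of $(\Lambda-\Gamma)^2$ around $\Pi\Lambda$ integrates to zero, so

$$\int\frac{(\Lambda-\Gamma)^2}\Gamma d\nu\le\frac1\gamma\int(\Lambda-\Pi\Lambda)^2d\nu+\gamma\,\nu(\Pi\Lambda<\gamma).$$

Since $\gamma\le1/2$, the last term is at most $4\gamma\int(\Lambda-1)^2d\nu$. The theorem follows from (2.7), (2.8) and (2.10). □

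Bounded entropy alone does not preserve a coverage probability such as $0.9$. The next theorem does. In it, $n$ is deterministic in statements about i.i.d. samples, and is the observed number of profiles under $P_L$.

**Theorem 2.4.** *Suppose that Assumptions 1 and 2 hold, and let $\varphi_n:[0,1]^n\to[0,1]$ be measurable.*

(a) *If $E\varphi_n\to0$ for i.i.d. samples from $g$, then $E_{P_L}\varphi_n\to0$ as $L\to\infty$.*

(b) *Let $c_0\in[0,1]$. Suppose that, for every step function $s$ with $\int sg=0$, we have $E\varphi_n\to c_0$ for i.i.d. samples from $g(1+s/\sqrt n)$. Then $E_{P_L}\varphi_n\to c_0$.*

*In particular, if statistics $T_n$ have the same limit law under all these local perturbations, then they have that limit law under $P_L$.*

*Proof.* Fix $J$ and put $g_j=\int_{B_j}g$. Discard the bins with $g_j=0$, which are almost surely empty. Let $\mathbf n=(n_j)$ be the vector of bin counts, $\mathbf g=(g_j)$, and $\Lambda_j=\int_{B_j}\Lambda\,d\nu$. Then $En_j=E\Lambda_j=Ng_j$, and $\operatorname{Var}\Lambda_j=O(N)$ by (2.7) and (2.8). With $\mathbf e_j$ denoting the $j$th unit vector, (2.6) gives

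$$E[n_j\phi(\mathbf n-\mathbf e_j)]=E[\Lambda_j\phi(\mathbf n)],\qquad\phi\ge0. \tag{2.11}$$

Take $\phi=\min(n_j,M)$, apply the Cauchy–Schwarz inequality and let $M\to\infty$. This shows that $En_j^2<\infty$. Taking $\phi=n_j$ then gives $\operatorname{Var}n_j=Ng_j+\operatorname{Cov}(\Lambda_j,n_j)$, whence $\operatorname{Var}n_j=O(N)$. In particular, $n/N\to1$ in probability.

Under the hypothesis of (a), it follows that $\varphi_n\to0$ in $P_L^1$-probability. Now (a) follows from (2.1) and Theorem 2.1 with $J=1$.

For (b), equation (2.11) also gives, for $0\le\phi\le1$,

$$|E\phi(\mathbf n+\mathbf e_j)-E\phi(\mathbf n)|\le\frac{E|n_j-Ng_j|+E|\Lambda_j-Ng_j|}{Ng_j}=O(N^{-1/2}).$$

Let $p_L$ be the density of $N^{-1/2}(\mathbf n+\Theta-N\mathbf g)$, where $\Theta$ is independent and uniform on the unit cube. This density is constant on cubes of side $N^{-1/2}$, so the last display implies

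$$\int|p_L(y-\theta)-p_L(y)|\,dy\le C|\theta|,$$

with $C$ independent of $L$. The densities $p_L$ are also tight. By the Kolmogorov–Riesz theorem they form a relatively compact subset of $L^1$.

Let $\bar\varphi(\mathbf n)$ be the expectation of $\varphi_n$ when, for each $j$, $n_j$ points are drawn independently from $g$ conditioned on $B_j$, and all points are listed in random order. Put $\bar\varphi_L(y)=\bar\varphi(\lfloor N\mathbf g+\sqrt Ny\rfloor)$, with value zero if a coordinate is negative. Then

$$E_{P_L^J}\varphi_n=\int\bar\varphi_Lp_L.$$

Now fix a vector $\theta$ and consider independent Poisson counts with means $Ng_j+\sqrt N\theta_j$. By the local limit theorem, their density, normalized as above, converges in $L^1$ to $p_0(\cdot-\theta)$, where $p_0$ is the centred normal density with covariance $\operatorname{diag}(\mathbf g)$. Given their total $n$, the associated sample is i.i.d. with density $g(1+s_{L,n}/\sqrt n)$, where

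$$s_{L,n}=\frac{(n/N)^{1/2}\,s}{1+N^{-1/2}\sum_l\theta_l},\qquad s=\frac{\theta_j}{g_j}-\sum_l\theta_l\ \text{ on }B_j.$$

The Hellinger distance between the $n$-fold products corresponding to $s_{L,n}$ and $s$ is $O(\sup|s_{L,n}-s|)$, which tends to zero in probability. The hypothesis of (b) therefore yields

$$\int(\bar\varphi_L-c_0)\,p_0(\cdot-\theta)\to0\qquad\text{for every }\theta.$$

The Fourier transform of $p_0$ has no zeros. By Wiener's theorem, its translates span a dense subspace of $L^1$. Since $|\bar\varphi_L-c_0|\le1$, we get $\int(\bar\varphi_L-c_0)p\to0$ for every $p\in L^1$, uniformly on relatively compact sets. Thus $E_{P_L^J}\varphi_n\to c_0$.

Finally, Theorem 2.1 and Pinsker's inequality give $|E_{P_L}\varphi_n-E_{P_L^J}\varphi_n|\le CJ^{-1/8}$, with $C$ independent of $L$ and $J$. Let $J\to\infty$. □

We now apply this to the bands. Put $\ell_n=[2\log(1/h)]^{1/2}$ and

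$$Y_n(t)=\{nhg(t)\}^{-1/2}\sum_{i=1}^n\Big[k_t(Z_i)-\int k_tg\Big].$$

By [25, Theorem 1], under Assumptions 4 and 5 there are constants $d_n\sim\ell_n$ such that, for i.i.d. samples from $g$,

$$P\big(\ell_n[\|Y_n\|/\|K\|_2-d_n]\le x\big)\to\exp(-2e^{-x}). \tag{2.12}$$

For $0<\alpha<1$, define $x_\alpha$ by $\exp(-2e^{-x_\alpha})=1-\alpha$. Call a statistic $\hat q_n$ an *i.i.d. critical value* if $\ell_n[\hat q_n/\|K\|_2-d_n]\to x_\alpha$ in probability for i.i.d. samples from $g$.

One example is $\|K\|_2(d_n+x_\alpha/\ell_n)$, which gives the asymptotic band. Another is the smoothed bootstrap quantile of [24], under the conditions imposed there. For the latter we centre the bootstrap estimator at its conditional mean, rather than at the original estimator. This is the process that the strong approximation in the proof of [24, Theorem 2.1] controls.

**Corollary 2.5.** *Under Assumptions 1, 2, 4 and 5, for every i.i.d. critical value $\hat q_n$,*

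$$P_L\Big(|\hat f_n(t)-f(t)|\le\frac{2\hat m\,\tilde g_n(t)^{1/2}\hat q_n}{\pi n^{1/2}h}\ \text{ for all }t\in[a,b]\Big)\to1-\alpha.$$

*Proof.* The event is $\{\|\hat Y_n\|\le\hat q_n\}$, where $\hat Y_n=-\pi n^{1/2}h(\hat f_n-f)/(2\hat m\tilde g_n^{1/2})$. For i.i.d. samples, (2.4) shows that $(m/\hat m)\hat f_n$ has mean $h^{-1}K_0(\cdot/h)*f=f+O(h^r)$. Hence, uniformly on $[a,b]$,

$$\hat Y_n=(g/\tilde g_n)^{1/2}\big[Y_n+O(n^{1/2}h^{r+1})+O_p(hn^\varepsilon)\big].$$

Assumption 5 and $\|Y_n\|=O_p(\ell_n)$ give $\ell_n\|\hat Y_n-Y_n\|\to0$ in probability. By Theorem 2.4(a), this convergence and the one defining $\hat q_n$ also hold under $P_L$. By Theorem 2.4(b), it remains to prove (2.12) for i.i.d. samples from $g(1+s/\sqrt n)$.

Couple such a sample $(Z_i')$ with a sample $(Z_i)$ from $g$ as follows. Independently for each $i$, with probability $n^{-1/2}\int s_+g$, draw $Z_i$ and $Z_i'$ from the densities proportional to $s_-g$ and $s_+g$, respectively. Otherwise draw a common value from the density proportional to $g(1-s_-/\sqrt n)$. The number $M$ of exceptional indices is $O_p(\sqrt n)$.

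The two exceptional densities are bounded, $\int|k_t|=O(h)$, and the total variation of $k_t$ is bounded. Integration by parts and the Dvoretzky–Kiefer–Wolfowitz inequality, applied given $M$, yield

$$\Big\|\sum_i[k_t(Z_i')-k_t(Z_i)]\Big\|=O_p(Mh+M^{1/2})=O_p(n^{1/2}h+n^{1/4}).$$

The two versions of $Y_n$ thus differ by $O_p(h^{1/2}+(nh^2)^{-1/4})=o_p(1/\ell_n)$. □

The transfer is not limited to linear estimators. Let $F$ be the distribution function of $f$, and put

$$V(x)=\frac\pi{2m}[1-F(x)],\qquad V_n(x)=\frac1n\sum_{i:Z_i>x}(Z_i-x)^{-1/2}.$$

The isotonic estimator $\hat V_n$ of [10] is the right derivative of the least concave majorant of $x\mapsto\int_0^xV_n$ on $[0,\infty)$. The corresponding estimator of $F$ is $1-\hat V_n/\hat V_n(0)$.

**Corollary 2.6.** *Suppose that Assumptions 1 and 2 hold, and let $x_1,\dots,x_d\in[0,1]$. If $(n/\log n)^{1/2}(\hat V_n(x_j)-V(x_j))_{j\le d}$ has a limit law for i.i.d. samples from $g$, then it has the same limit law under $P_L$.*

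*Proof.* We have $\hat V_n(x)=\inf_{0\le y\le x}\sup_{y'>x}(y'-y)^{-1}\int_y^{y'}V_n$. The average of $|z-\cdot|^{-1/2}$ over any interval containing $x$ is at most $4|z-x|^{-1/2}$; consider separately intervals shorter and longer than $|z-x|/2$. In the preceding coupling, therefore,

$$E|\hat V_n'(x)-\hat V_n(x)|\le\frac4{\sqrt n}\int|z-x|^{-1/2}|s(z)|g(z)\,dz=O(n^{-1/2}),$$

where $\hat V_n'$ is computed from $(Z_i')$. Theorem 2.4(b) applies. □

### 2.4. BANDS WITHOUT DECAY OF CORRELATIONS

Without Assumption 2, the spheres in one section need not represent the whole material. We show that the error of unfolding can still be assessed exactly. The target is

$$f^\circ(t)=\frac{\sum_iX_i^{-1/2}h^{-1}K_0((t-X_i)/h)}{\sum_iX_i^{-1/2}},$$

the kernel estimate, corrected for size bias, that would be available if the true radii of the cut spheres were observed.

Put $D=\sum_iZ_i^{-1/2}$ and $\hat\sigma(t)^2=\sum_ik_t(Z_i)^2$, and use $\hat m=n\pi/(2D)$ as in [25]. Let $q^*$ be the conditional $(1-\alpha)$-quantile, given the data, of

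$$T^*=\Big\|\sum_ie_ik_t(Z_i)/\hat\sigma(t)\Big\|,$$

where the $e_i$ are independent standard normal variables.

Let $Q_L$ be the law of $(X_i,U_i)_{i\le n}$. Divide $(-1,1)$ into $J$ equal bins. Let $Q_L^J$ be the law obtained by keeping the $X_i$ and redrawing the $U_i$ independently and uniformly within their bins.

**Theorem 2.7.** *Suppose that Assumptions 1 and 3 hold.*

(a) *There is $C$ such that $\limsup_{L\to\infty}H(Q_L|Q_L^J)\le CJ^{-2}$ for every $J\ge1$.*

(b) *Suppose also that Assumption 4 holds, $\int_b^1q>0$, and $h=h_L$ is deterministic with $L^{\delta-2}\le h\le L^{-\delta}$ for some $\delta>0$. Then*

$$Q_L\Big(|\hat f_n(t)-f^\circ(t)|\le\frac{q^*\hat\sigma(t)}{h^{3/2}D}\ \text{ for all }t\in[a,b]\Big)\to1-\alpha.$$

*If $Lh(\log L)^{1/2}\|f^\circ-f\|\to0$ in probability, the same holds with $f$ in place of $f^\circ$.*

We use three results of Chernozhukov, Chetverikov and Kato. Let $G$ be a centred normal vector in $\mathbb R^p$, $p\ge3$, with unit variances. Write $|\cdot|_\infty$ for the maximum norm and $d_K$ for the Kolmogorov distance.

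- **(G1)** If $\xi_1,\dots,\xi_n$ are independent centred vectors, $n\ge4$, $|\xi_i|_\infty\le\rho$, and $\sum\xi_i$ has the covariance of $G$, then $d_K(|\sum\xi_i|_\infty,|G|_\infty)\le C\{\rho^2\log^7(pn)\}^{1/6}$ ([6, Proposition 2.1]).
- **(G2)** If $G'$ is centred normal and its covariances differ from those of $G$ by at most $\rho\le1$, then $d_K(|G'|_\infty,|G|_\infty)\le C\rho^{1/3}\log^{2/3}(p/\rho)$ ([5, Theorem 2]).
- **(G3)** The probability that $|G|_\infty$ lies in a given interval of length $\rho$ is at most $C\rho(\log p)^{1/2}$ ([5, Theorem 3]).

*Proof of Theorem 2.7.* (a) The process $\sum_i\delta_{(X_i,v_i)}$ satisfies (2.6) on $\{v^2<x\le1\}$. Here $\nu=\beta_1\pi L^2q(x)\,dx\,dv$, and $\Lambda(x,v)\in[0,1]$ is the disc average of $\lambda(\cdot,x,\Psi)/(\beta_1q(x))$ at height $v$. Let $\tau$ record $x$ and the bin of $v/\sqrt x$. Its fibres have length at most $2/J$, so the second bound of Lemma 2.3 gives

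$$E\int(\Lambda-\Pi\Lambda)^2d\nu\le CJ^{-2}.$$

We also need a lower bound for $\Lambda$. Given $u$, and for large $L$, choose at least $cL^2$ disjoint balls $O_l$ of radius $r_0+2$, centred in $W$ at distance at least one from its rim. Let $p_j$ be the conditional probability, given the configuration outside $O_l$, that $O_l$ contains $j$ centres. Equation (2.2) gives $(j+1)p_{j+1}\le\beta_1|O_l|p_j$, and hence $p_0\ge e^{-\beta_1|O_l|}$.

The number of balls $O_l$ containing no centre therefore stochastically dominates a binomial variable with mean at least $cL^2$. Each such ball contributes at least $\beta_0/(\beta_1L^2)$ to $\Lambda(x,v)$, simultaneously for all $x$ and $v$. Thus

$$\Lambda\ge c\quad\nu\text{-almost everywhere, with probability at least }1-e^{-cL^2}. \tag{2.13}$$

In Lemma 2.2, take $\Gamma=\Pi\Lambda$ on this event and $\Gamma=1$ otherwise. This gives $H(Q_L|Q_L^J)\le CJ^{-2}+CL^2e^{-cL^2}$.

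(b) By (a) and Pinsker's inequality, it suffices to prove the assertions under $Q_L^J$ for each fixed $J$. Redrawing within bins preserves $Q_L^1$, so $H(Q_L^J|Q_L^1)\le H(Q_L|Q_L^1)=O(1)$. By (2.1), bounds in probability under $Q_L^1$ remain valid under $Q_L^J$.

*Step 1: the radii.* Their law is the same under all the measures considered. By (2.6), the number $M$ of the $X_i$ in an interval of length $h$ has $j$th factorial moment at most $(CL^2h)^j$. Hence $E2^M\le e^{CL^2h}$. A union bound over a partition shows that, with probability tending to one, every interval of length $h$ contains at most $CL^2h$ of the $X_i$. On this event $n\le CL^2$, and (2.4) and (2.5) give, uniformly in $t$,

$$\sum_i\omega_t(X_i)\le CL^2h,\qquad\sum_i\omega_t(X_i)^2+\sum_i|\bar k_t(X_i)|\le CL^2h^{3/2}. \tag{2.14}$$

Choose $b'>b$ with $\int_{b'}^1q>0$. Put $n'=\#\{i:X_i>b'\}$ and $\Lambda'=\int_{x>b'}\Lambda\,d\nu$. By (2.6),

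$$E[\Lambda'1\{n'\le\varepsilon L^2\}]=E[n'1\{n'-1\le\varepsilon L^2\}]\le\varepsilon L^2+1.$$

With (2.13), this gives $\limsup_LP(n'\le\varepsilon L^2)\le C\varepsilon$. We may therefore fix $\varepsilon>0$, work on the event where (2.14), $n\le CL^2$ and $n'>\varepsilon L^2$ hold, and let $\varepsilon\to0$ at the end. Constants below may depend on $J$ and $\varepsilon$.

*Step 2: conditional moments.* Let $\mathcal G$ be generated by the $X_i$ and the bins of the $U_i$. Under $Q_L^J$, the $Z_i$ are independent given $\mathcal G$. Put

$$\mu_i(t)=E[k_t(Z_i)\mid\mathcal G],\qquad\mu_i^{(2)}(t)=E[k_t(Z_i)^2\mid\mathcal G].$$

Both are bounded in absolute value by $CJ\omega_t(X_i)$. Let $\mathcal T$ be a grid in $[a,b]$ of mesh $L^{-10}$.

Under $Q_L^1$, given the radii, the pairs $(\mu_i(t),\mu_i^{(2)}(t))$ are independent, and $\mu_i(t)$ has mean $\bar k_t(X_i)$. If $X_i>b'$, the mean of $\mu_i^{(2)}(t)$ is at least $\frac12\int_0^{b'}k_t^2\ge ch$. By Hoeffding's inequality and (2.14), with probability tending to one both sums over $i$ are within $Lh^{3/4}\log L$ of their means, for all $t\in\mathcal T$. This conclusion transfers to $Q_L^J$.

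Moreover, $\sum_i\mu_i(t)^2\le CL^2h^{3/2}$. Hence, with probability tending to one, for all $t\in\mathcal T$,

$$\sigma(t)^2:=\sum_i\operatorname{Var}(k_t(Z_i)\mid\mathcal G)\asymp L^2h,\qquad\frac{|\sum_i[\mu_i(t)-\bar k_t(X_i)]|}{\sigma(t)}\le L^{-c}. \tag{2.15}$$

*Step 3: normal approximation.* Put $\xi_i=([k_t(Z_i)-\mu_i(t)]/\sigma(t))_{t\in\mathcal T}$. Given $\mathcal G$, let $G$ be centred normal with the covariance of $\sum\xi_i$. Since $|\xi_i|_\infty\le CL^{-\delta/2}$, (G1) shows that, conditionally on $\mathcal G$,

$$d_K\Big(\big|\textstyle\sum_i\xi_i\big|_\infty,|G|_\infty\Big)\to0\quad\text{in probability}. \tag{2.16}$$

By Bernstein's inequality, with probability tending to one all the sums $\sum_ik_s(Z_i)k_t(Z_i)$, $s,t\in\mathcal T$, are within $Lh^{1/2}\log L$ of their conditional means. These means differ from the corresponding conditional covariances by $\sum_i\mu_i(s)\mu_i(t)=O(L^2h^{3/2})$.

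It follows that $\hat\sigma/\sigma=1+O_p(L^{-c})$ uniformly on $\mathcal T$, and that the covariances of the bootstrap vector differ from those of $G$ by $O_p(L^{-c})$, uniformly. Moving $t$ to the nearest grid point changes each $k_t$ and $\bar k_t$ by at most $CL^{-8}$, and thus changes $T^*$ by $O_p(L^{-5})$. By (G2) and (G3), the bootstrap distribution function of $T^*$ is uniformly within $o_p(1)$ of the conditional distribution function of $|G|_\infty$.

*Step 4: normalization.* Put $D^\circ=\frac\pi2\sum_iX_i^{-1/2}$. By (2.4),

$$h^{3/2}D\,[f^\circ(t)-\hat f_n(t)]=\sum_ik_t(Z_i)-\frac D{D^\circ}\sum_i\bar k_t(X_i).$$

The variable $(1-U^2)^{-1/2}$ has mean $\pi/2$ and moments of every order $\gamma<2$. Under $Q_L^1$, the von Bahr–Esseen inequality gives, for $1<\gamma<2$,

$$E|D-D^\circ|^\gamma\le CE\sum_iX_i^{-\gamma/2}\le CL^2\int_0^1x^{(1-\gamma)/2}q(x)\,dx\le CL^2.$$

Since $D^\circ\ge\varepsilon L^2$ and $ED^\circ\le CL^2$, we obtain $D/D^\circ-1=O_p(L^{2/\gamma-2})$ and $D=O_p(L^2)$, also under $Q_L^J$. By (2.14), replacing $D/D^\circ$ by one costs $O_p(hL^{2/\gamma-1})$ after division by $\sigma(t)$. This is $O_p(L^{-c})$ for $\gamma$ close to $2$. Together with (2.15) and Step 3, we get

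$$T:=\big\|h^{3/2}D(\hat f_n-f^\circ)/\hat\sigma\big\|=\big|\textstyle\sum_i\xi_i\big|_\infty+O_p(L^{-c}).$$

For every small $\rho>0$, with probability tending to one, $q^*$ lies between the conditional quantiles of $|G|_\infty$ of orders $1-\alpha\pm\rho$. These quantiles are $\mathcal G$-measurable. Hence (2.16) and (G3) give $Q_L^J(T\le q^*)\to1-\alpha$.

Under the last hypothesis of the theorem, replacing $f^\circ$ by $f$ changes $T$ by $O_p(Lh)\|f^\circ-f\|=o_p((\log L)^{-1/2})$. This is negligible by (G3). □

## 3. EXAMPLES

**Hard spheres.** A stationary hard-sphere Gibbs process with activity $\beta>0$ and bounded reference density $q$ satisfies (2.2) with

$$\lambda(y,x,\Psi)=\beta q(x)\,1\{\text{the sphere }(y,x)\text{ overlaps no sphere of }\Psi\}.$$

Assumption 3 holds with $r_0=2$. Theorem 2.7 thus applies at every activity and to every stationary Gibbs measure, whether or not it is unique or ergodic.

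The bound for $p_0$ in the proof of Theorem 2.7 shows that the indicator has mean at least $e^{-32\pi\beta/3}$, so $\zeta$ is bounded. Two spheres with centres more than $2$ apart do not interact. Iterating (2.2) therefore gives

$$E[\zeta(0,x)\zeta(y,x)]=\rho_x(y)-1,\qquad|y|>2,$$

where $\rho_x$ is the pair correlation function for two spheres of squared radius $x$. By (2.3), Assumption 2 holds whenever

$$\sup_x\int_{|y|>2}\frac{(\rho_x(y)-1)_+}{|y|}\,dy<\infty,$$

for instance when $\rho_x(y)\le1+C|y|^{-2-\varepsilon}$. This one-sided condition involves no correlations of order higher than two. We do not claim that it holds at every activity.

**Crystals.** Take a uniformly shifted lattice. Independently at each site, leave a vacancy with probability $\vartheta\in(0,1)$. Otherwise place a sphere whose squared radius $x$ has density $f$ and whose displacement from the site has conditional density $p_x$. Assume that the $p_x$ are uniformly bounded and keep the sphere inside the Voronoi cell of its site. Conditioning on all other sites verifies (2.2) with

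$$\lambda(y,x,\Psi)=\frac{1-\vartheta}\vartheta f(x)\sum_{\text{vacant sites }l}p_x(y-l).$$

The field $\zeta(\cdot,x)$ is the sum of two uncorrelated, uniformly bounded fields. The first is centred and periodic, with spectrum on the nonzero points of the dual lattice. The second has compactly supported covariance. Hence Assumption 2 holds, and all results of Section 2.3 apply.

With the face-centred cubic lattice, the volume fraction can be arbitrarily close to the close-packing value $\pi/\sqrt{18}$. These dense packings have long-range periodic order and are not mixing.

**Many fields of fixed size.** Suppose that $L$ is fixed and that the profiles from $M\to\infty$ independent copies of the experiment are pooled. Then $N=2\pi m\kappa ML^2$, and $A$ is replaced by the average of its $M$ copies. If the variance of $\zeta(0,x)$ is bounded in $x$, then $EA(v,x)^2=O(1/N)$. This bound was the only use of Assumption 2. In this design, Theorem 2.4 and its corollaries therefore hold for hard spheres at every activity, with $f$ itself as the target of the bands.

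**The critical exponent.** A pair correlation function of the form $1+O(|y|^{-2})$ does not, in general, suffice for Theorem 2.1. Let $\chi(y)=\cos(\xi\cdot y+\theta)$, where $\xi$ has characteristic function $(1+|y|^2)^{-1}$ and $\theta$ is independent and uniform on $[0,2\pi]$. Take $s$ with $|s|\le1$, $\int sf=0$ and $\int s^2f>0$. Given $\chi$, let $\Psi$ be Poisson with intensity $\kappa f(x)[1+\chi(y)s(x)]$. Its pair correlation function is $1+s(x)s(x')/(2+2|y|^2)$.

By injectivity of the Abel transform, there is $\phi$ with $|\phi|\le1$ and $\int\phi g=0$ such that

$$\psi(v)=\int_{x>v^2}\phi(x-v^2)s(x)f(x)\,dx$$

has nonzero integral. For $T=\sum_i\phi(Z_i)$, conditioning on $\chi$ and $u$ gives

$$ET^2\ge\frac{\kappa^2}2\iint\psi(v)\psi(v')\int_W\int_W\frac{dw\,dw'}{1+(v-v')^2+|w-w'|^2}\,dv\,dv'\ge cL^2\log L-CL^2.$$

Indeed, the inner integral differs by $O(L^2)$ from its value at $v=v'$, which is of order $L^2\log L$.

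Under $P_L^1$, Hoeffding's lemma gives $E\exp(T^2/(4n))\le\sqrt2$, with $0/0=0$. The variational formula for entropy then yields $E_{P_L}[T^2/n]\le4H(P_L|P_L^1)+2$. Since $|T|\le n$ and $n$ is stochastically dominated by a Poisson variable with mean $2N$, it follows that $ET^2\le CL^2[1+H(P_L|P_L^1)]$. Therefore

$$H(P_L|P_L^1)\ge c\log L-C.$$
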